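# The Computational Price of Unknown Covariances in Sparse Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (CCA) is used when the two within-view covariance matrices are too large to estimate. Not knowing them costs nothing statistically. We show that it can raise the low-degree computational threshold by a power of the dimension, and we determine that threshold. We work in the Gaussian canonical pair model with bounded sparse eigenvalues and no bound on the condition numbers. For one canonical pair with a fixed correlation at most $1/2$ and sparsities $s_u\le\sqrt p$, $s_v\le q$, the threshold is, up to logarithms,
$$s_v+\min\big\{s_us_v,\ \ s_u(s_v^2q)^{1/4},\ \ s_u\sqrt q+(s_uq)^{2/3}\big\}.$$
Above it, a polynomial-time estimator attains the minimax rate up to a logarithm. Below it, either estimation is statistically impossible or polynomials of polylogarithmic degree cannot separate the model from independence. With known covariances, $s_v+s_u\min\{s_v,\sqrt q\}$ samples suffice, again up to logarithms. The general theorems also cover vanishing correlations and, under a stronger sparse eigenvalue condition, all sparsity levels. The upper bound holds for any rank $r$ at the price of a factor $r^4$.

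**Keywords:** sparse CCA, collinearity, nuisance parameters, statistical–computational gaps, low-degree polynomials.

## 1 Introduction

Many studies record two large sets of variables on the same subjects, such as genotypes and brain images. Canonical correlation analysis looks for the linear combinations of the two sets that are most correlated. Let $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ hold $n$ independent copies of a centered Gaussian pair $(x,y)$. In the canonical pair model [4],
$$\Sigma_{XY}=\Sigma_XU\Lambda V^\top\Sigma_Y,\qquad U^\top\Sigma_XU=V^\top\Sigma_YV=I_r,\tag{1}$$
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $1\ge\lambda_1\ge\dots\ge\lambda_r$. Sparse CCA assumes that $U$ and $V$ have at most $s_u$ and $s_v$ nonzero rows. The matrices $\Sigma_X$ and $\Sigma_Y$ are nuisance parameters.

Exhaustive search estimates $U$ and $V$ from about $(s_u+s_v)/\lambda_r^2$ samples at fixed rank, however ill-conditioned the nuisance is [8, Theorem 3.1 and Remark 3.1]. The polynomial-time methods of Gao, Ma and Zhou [8] and of Wu, Rousseau, Tuzhilina and Donnat [17] ask for $s_us_v\log(p+q)/\lambda_r^2$ samples and assume bounded condition numbers.

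**Towards a computational theory of the nuisance.** Wu et al. attribute the difficulty of having two high-dimensional views to the impossibility of inverting either sample covariance. They also argue that a sparse method should tolerate collinearity, since it only handles small sets of variables at a time [17, Sections 1 and 3.4]. These two observations suggest a question. Suppose that small sets of variables are well conditioned but the full matrices are not. How many samples does an efficient method need, and would knowing $\Sigma_X$ and $\Sigma_Y$ help?

**Contributions.** Suppose that every set of $K$ variables within a view is well conditioned, where $K$ exceeds $r(s_u+s_v)$ by a logarithmic factor. If both $s_u>\sqrt p$ and $s_v>\sqrt q$, suppose also that $K\ge\sqrt{pq}$. Define
$$\kappa(s,p)=\min\Big\{s,\ (s^2p)^{1/4},\ \frac{p}{\sqrt{p\wedge(K\vee n)}}\Big\},\qquad\kappa_u=\kappa(s_u,p),\quad\kappa_v=\kappa(s_v,q).\tag{2}$$

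(1) We give a polynomial-time estimator that is minimax optimal up to a logarithm once $n\lambda_r^2$ exceeds $\kappa_u\kappa_v+s_u+s_v$ by a factor of order $(r\log(npq))^4$ (Theorem 3.1). At fixed rank, this weakens the covariance assumption of [8, 17]. It also replaces their $s_us_v$ by a product that is polynomially smaller whenever one sparsity polynomially exceeds the square root of its dimension.

(2) We prove a matching lower bound against low-degree polynomial tests, for rank one and correlation at most $1/2$ (Theorem 3.3). Each of the three terms in (2) is the right one in some regime. The middle term comes from fourth powers of the entries of the cross-covariance, although the data are Gaussian.

(3) We show that known covariances replace $\kappa(s,p)$ by $s\wedge\sqrt p$ (Theorem 3.2). Some problems therefore have no statistical–computational gap when the nuisance is known, and a polynomial low-degree gap when it is not (Section 4).

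**Notations.** We write $\ell=\log(npq)$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|A\|_{21}$ is the sum of the row norms. The entrywise norms are $|A|_t=(\sum_{jk}|A_{jk}|^t)^{1/t}$, and $\circ$ is the entrywise product. The set of nonzero rows of $A$ is $\operatorname{supp}(A)$, and $z_I$ is $z$ with the coordinates outside $I$ set to zero. We put $S=\operatorname{supp}(U)$ and $T=\operatorname{supp}(V)$. The orthogonal group is $\mathcal O_r$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $M$ below.

**Parameter Space.** Let $\mathcal F_K=\mathcal F_K(s_u,s_v,p,q,r,\lambda;M)$ consist of the covariances (1) with $\Sigma_X,\Sigma_Y$ nonsingular such that:

1. $|S|\le s_u\le p$, $|T|\le s_v\le q$ and $\lambda_r\ge\lambda>0$;
2. every principal submatrix of $\Sigma_X$ or $\Sigma_Y$ with at most $K$ rows has its eigenvalues in $[1/M,M]$.

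For $K\ge p\vee q$, condition 2 is the covariance assumption of [17]. For smaller $K$, the eigenvalues of $\Sigma_Y$ may range from almost zero to order $q/K$. Throughout, we assume
$$K\ge\sqrt{pq}\quad\text{whenever both }s_u>\sqrt p\text{ and }s_v>\sqrt q.\tag{3}$$

## 2 CCA through entrywise powers

After exchanging the views if needed, we are in one of two cases:

- **Case A:** $s_u\le\sqrt p$. Then $\kappa_u=s_u$.
- **Case B:** $s_u>\sqrt p$, $s_v>\sqrt q$ and $p\le q$. Then $p\le K$ by (3), and $\kappa_u=\sqrt p$.

The method builds a matrix $P$ with $O(r\ell)$ columns in $\mathbb R^p$, called probes, such that $P^\top x$ explains half the variance of every canonical variate. Sparse regression then finishes the job. Set
$$N=\lceil C_1r\ell\rceil,\qquad m=\Big\lfloor\frac n{28N}\Big\rfloor,\qquad\gamma=\frac q{q\wedge(K\vee m)},\qquad\tau=\frac{C_2\ell\sqrt p}m .$$

There are $N$ rounds, each using at most seven fresh batches of $2m$ observations. A batch is *residualized* by multiplying it on the left by an $m\times2m$ matrix with orthonormal rows that depends only on $XP$ and annihilates it. This leaves $m$ independent centered Gaussian rows with covariance $\operatorname{Cov}((x,y)\mid P^\top x)$.

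Let $H$ be the cross block of that covariance, and let $\widehat H^{(1)},\widehat H^{(2)},\dots$ be its sample versions from separate batches. Each round also forms $\Omega=(\widehat\Sigma_Y+\gamma I)^{-1}$ from a batch that is not residualized.

### 2.1 The first case: one very sparse view

Write $\widehat\beta_i^{(k)}\in\mathbb R^q$ for row $i$ of $\widehat H^{(k)}$. A round has two steps.

**A1.** List the following candidates $\theta\in\mathbb R^q$: the $q$ coordinate vectors and, for every $i\le p$,
$$\Omega\widehat\beta_i^{(1)}\qquad\text{and}\qquad\widehat\beta_i^{(1)}\circ\widehat\beta_i^{(2)}\circ\widehat\beta_i^{(3)}.$$
Rescale each nonzero candidate so that $\theta^\top y$ has unit empirical variance on a fresh batch.

**A2.** For each candidate, compute $\widehat z=\widehat H^{(4)}\theta$. Let $I$ consist of $\operatorname{supp}(P)$ and the indices of the $s_u$ largest values $|\widehat z_i|$ outside it. Append to $P$ the vector $\widehat z_I/\|\widehat z_I\|$ of the candidate that maximizes $\|\widehat z_I\|$.

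The three kinds of candidate correspond to the three terms of (2). The noise in a linear candidate is governed by $|\Sigma_Y|_2$, which collinearity inflates and $\Omega$ can only partly correct. The noise in a cubic candidate is governed by $|\Sigma_Y|_4$. Many small correlations barely affect that norm.

### 2.2 The second case: two moderately sparse views

Here a single variable carries too little signal, so we pool the rows.

**B1.** Compute $\omega_j^0=\langle\widehat H^{(1)}_{\cdot j},\widehat H^{(2)}_{\cdot j}\rangle$ and $\omega_j=\langle\widehat H^{(3)}_{\cdot j},\widehat H^{(4)}_{\cdot j}\rangle$ for $j\le q$. Put $J_0=\{j:\omega_j^0\le\tau\}$. Let $J_1$ hold the $s_v$ indices outside $J_0$ with the largest $\omega_j^0$, or all of them if there are fewer.

**B2.** For each of the three weight matrices
$$R=\Omega,\qquad R=\operatorname{diag}(\mathbf 1_{J_1}),\qquad R=\operatorname{diag}(\omega_{J_0}),$$
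let $G$ be the symmetric part of $\widehat H^{(5)}R\widehat H^{(6)\top}$. Append to $P$ a unit eigenvector of $G$ whose eigenvalue has the largest modulus.

### 2.3 The full procedure and its computational complexity

The last stage follows the group Lasso refinement of [8], with fresh batches of size $n'=\lfloor n/14\rfloor$. Given $Q\in\mathbb R^{q\times k}$, put $\rho=C_3\sqrt{(k+\log(p+q))/n}$ and compute
$$\widehat\Theta\in\arg\min_\Theta\ \frac1{2n'}\|YQ-X\Theta\|_F^2+\rho\|\Theta\|_{21}.$$
Let $W_0$ hold the top $r$ right singular vectors of $\widehat\Theta$, and put $\widehat\Theta_r=\widehat\Theta W_0$. With $\widehat\Sigma_X$ from another batch, define
$$\operatorname{Refine}_X(Q)=\widehat\Theta_r(\widehat\Theta_r^\top\widehat\Sigma_X\widehat\Theta_r)^{-1/2}.$$
Define $\operatorname{Refine}_Y$ symmetrically.

> **Algorithm 1.** *Input:* $X,Y,s_u,s_v,r,K,M$.
> 1. **Probing.** Starting from an empty $P$, run $N$ rounds of A1–A2 or of B1–B2.
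> 2. **Whitening.** Drop linearly dependent columns of $P$. Using a fresh batch, set $Q=P(P^\top\widehat\Sigma_XP)^{-1/2}$.
> 3. **Refinement.** Set $\widehat V_0=\operatorname{Refine}_Y(Q)$. Return $\widehat U=\operatorname{Refine}_X(\widehat V_0)$ and $\widehat V=\operatorname{Refine}_Y(\widehat U)$.

Each of the $O(r\ell)$ rounds takes $O((n+p+q)^3)$ operations. The last stage solves three convex problems. The value of $\lambda$ is not needed.

## 3 Theoretical Guarantees

### 3.1 Consistency with unknown covariances

**Theorem 3.1.** *There are constants $C_0,\dots,C_3,C$ depending only on $M$ with the following property. Assume (3), $K\ge C_0r\ell(s_u+s_v)$, and*
$$n\lambda^2\ge C_0(r\ell)^4(\kappa_u\kappa_v+s_u+s_v).\tag{4}$$
*Then for every $\Sigma\in\mathcal F_K$, with probability at least $1-(p+q)^{-1}$, Algorithm 1 satisfies*
$$\min_{W\in\mathcal O_r}\Big\{\|\widehat U-UW\|_F^2+\|\Sigma_X^{1/2}(\widehat U-UW)\|_F^2\Big\}\le C\,\frac{s_u(r+\log(p+q))}{n\lambda^2},$$
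*together with the corresponding bound for $\widehat V$, with $\Sigma_Y$ and $s_v$.*

For $r\le(s_u\wedge s_v)/2$ and correlations bounded away from one, the minimax prediction loss over well-conditioned covariances is at least of order $1\wedge s_u(r+\log(ep/s_u))/(n\lambda^2)$ [8, Theorem 3.2]. The rate above is therefore optimal up to the logarithm, and the term $s_u+s_v$ in (4) is necessary for every estimator. We have not optimized the factor $(r\ell)^4$. For large $r$, the sample size condition of [17] can be weaker than (4).

### 3.2 Consistency with known covariances

**Theorem 3.2.** *If $\Sigma_X$ and $\Sigma_Y$ are known, run Algorithm 1 with $\Omega=\Sigma_Y^{-1}$. Then Theorem 3.1 holds with $\kappa_u\kappa_v$ replaced by $(s_u\wedge\sqrt p)(s_v\wedge\sqrt q)$ in (4).*

### 3.3 A matching lower bound for low-degree polynomials

**Theorem 3.3.** *There are absolute constants $M_0,\ell_0,C$ with the following property. Assume (3), and let $r=1$, $M\ge M_0$, $\lambda\le1/2$ and $\ell\ge\ell_0$. Let $D\ge1$ be an integer such that*
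$$n\lambda^2\le\frac{\kappa_u\kappa_v}{D^3\ell^2}.\tag{5}$$
*Then there are two priors on $\Sigma$, both with $\Sigma_X,\Sigma_Y\succeq I/2$. Under the first, $\Sigma_{XY}=0$. Under the second, $\Sigma\in\mathcal F_{K\vee n}\subseteq\mathcal F_K$ with probability at least $1-e^{-\ell}$. The resulting laws $\mathbb P_0,\mathbb P_1$ of $(X,Y)$ satisfy*
$$|\mathbb E_1g-\mathbb E_0g|^2\le\frac C\ell\operatorname{Var}_0(g)$$
*for every polynomial $g$ of degree at most $D$ in the entries of $X$ and $Y$.*

The theorem is unconditional, but it concerns polynomial tests. Failure at polylogarithmic degree is standard evidence, and not a proof, that all polynomial-time tests fail [10, 14].

Estimation is at least as hard as this testing problem. If both estimated directions have prediction loss at most $1/4$, their variates have correlation at least $3\lambda/4$ in absolute value. Under $\mathbb P_0$ that correlation is zero, and $O(\ell/\lambda^2)$ held-out samples distinguish the two cases.

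**Remark 3.4 (Intuition for $\kappa$).** The hard instance drives $y$ by $d$ latent factors. One of them has a sparse loading vector and is correlated with $x$. The others have dense loadings and variance $q/d$, and they raise $|\Sigma_Y|_2$ to about $q/\sqrt d$. A smaller $d$ hides the signal better, but there are two limits. If $d\ll n$, principal components can learn the factors. If $d\ll q^{3/2}/s_v$, fourth moments reveal the sparse loading. Taking $d$ at the larger of these limits gives the second and third terms of (2).

## 4 Examples

**Corollary 4.1.** *Let $r=1$, fix $\lambda\le1/2$ and $M\ge M_0$, and let $2\le s_u\le\sqrt p$, $s_v\ge2$ and $K=\lceil C_0\ell(s_u+s_v)\rceil$. Put*
$$n^\star=s_v+\min\big\{s_us_v,\ s_u(s_v^2q)^{1/4},\ s_u\sqrt q+(s_uq)^{2/3}\big\}.$$
*If $n$ exceeds $n^\star$ by a suitable polylogarithmic factor, the bounds of Theorem 3.1 hold. If $n$ is below $n^\star$ by a suitable polylogarithmic factor, then either no estimator of $(U,V)$ is uniformly consistent, or Theorem 3.3 applies with a prescribed polylogarithmic degree $D$.*

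*Proof.* For $n\le s_u+s_v$, use [8, Theorem 3.2]. Otherwise $n\le K\vee n\lesssim\ell n$. The equation $n=s_uq/\sqrt{q\wedge n}$ has solution $s_u\sqrt q\vee(s_uq)^{2/3}$. Substitute this into (4) and (5). ∎

Table 1 takes $p=q$ and lists sample sizes up to logarithms.

| $s_u$ | $s_v$ | Statistical limit | Known covariances | Unknown covariances ($n^\star$) | $s_us_v$ |
|---|---|---|---|---|---|
| $q^{0.2}$ | $q^{0.4}$ | $q^{0.4}$ | $q^{0.6}$ | $q^{0.6}$ | $q^{0.6}$ |
| $q^{0.2}$ | $q^{0.6}$ | $q^{0.6}$ | $q^{0.7}$ | $q^{0.75}$ | $q^{0.8}$ |
| $q^{0.2}$ | $q^{0.7}$ | $q^{0.7}$ | $q^{0.7}$ | $q^{0.8}$ | $q^{0.9}$ |
| $q^{0.35}$ | $q^{0.85}$ | $q^{0.85}$ | $q^{0.85}$ | $q^{0.9}$ | $q^{1.2}$ |

*Table 1. Sample sizes for one canonical pair.*

In the first row, the familiar product $s_us_v$ is the threshold. In the second, the term $s_u(s_v^2q)^{1/4}$ is strictly the smallest. In the last two, an efficient method that knows the covariances reaches the statistical limit, so the whole gap is caused by the nuisance.

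## 5 Conclusion

When only small sets of variables are well conditioned, the nuisance covariances in sparse CCA have a computational price, measured by low-degree polynomials, even though they have no statistical one. The price is caused by factors too weak to be learned from the sample. It is limited because those factors have little effect on fourth powers of the cross-covariance.

Our results leave open the case of two moderately sparse views with $K<\sqrt{pq}$, and the best dependence on the rank. They also exclude factors strong enough to violate the sparse eigenvalue condition. Algorithm 1 splits the sample many times for the sake of the analysis, and we have not tested it numerically.

## Appendix A. Related Works

**Sparse CCA.** Model (1) was introduced in [4]. Gao, Ma and Zhou [8] gave separate minimax rates for $U$ and $V$, a polynomial-time estimator, and a planted clique lower bound. That lower bound concerns $p=q$ and $s_u=s_v$, with sparsity at most about $\sqrt p$, where (2) also gives $s_us_v$. Donnat and Tuzhilina [6] used regression when one view is low-dimensional, and Wu et al. [17] removed that restriction.

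Laha and Mukherjee [15] proved low-degree lower bounds for sparse CCA and studied support recovery with known or estimable precision matrices. Their model has bounded condition numbers. Xu, Wang and Eldar [18] improve on $s_us_v$ for decaying signals with identity covariances. Our gains are for worst-case signals. To our knowledge, the last two terms of (2), in the regime where they exceed $\sqrt p$, have not appeared in this literature.

**Ideas used here.** The quantity $s\wedge\sqrt p$ is familiar from sparse PCA and submatrix problems [2]. Unbiased estimates of sums of powers are standard in high-dimensional testing [3, 9]. The third weight matrix in B2 adapts the centered-weight spectral method of Hopkins, Schramm, Shi and Steurer [11].

Our hard instance joins two known hard structures. One is a sparse vector planted in a random subspace, whose low-degree threshold was determined by Mao and Wein [16]. The other is a negatively spiked Wishart model [1]. In related settings, d'Orsi et al. [7] showed that adversarial perturbations can defeat spectral methods for sparse PCA, and Kong and Valiant [13] showed that an unknown design covariance has a statistical cost for estimating explained variance.

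## Appendix B. Technical lemmas

"With high probability" means outside an event of probability $e^{-10\ell}$. We use three standard facts, in which $m\ge C\ell$ is the number of Gaussian samples.

**(F1)** For fixed $a$ and $\theta$, Bernstein's inequality gives
$$|a^\top(\widehat H-H)\theta|\le C\sqrt{(a^\top\Sigma_Xa)(\theta^\top\Sigma_Y\theta)\,\ell/m}$$
outside probability $e^{-20\ell}$.

**(F2)** If $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma+t\le m$, then $\|\widehat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+t)/m}$ outside probability $e^{-t}$ [12].

**(F3)** If $Z,Z'$ are independent standard Gaussian matrices with $k$ columns, then $\mathbb E\|Z^\top AZ'\|\le k\|A\|+2\sqrt k\|A\|_F$. This follows by applying Chevet's bound $\mathbb E\|AZ\|\le\sqrt k\|A\|+\|A\|_F$ twice.

For a symmetric $R\in\mathbb R^{q\times q}$, write $\widetilde R=\Sigma_Y^{1/2}R\Sigma_Y^{1/2}$.

**Lemma B.1.** *Let $0\preceq A\preceq\Sigma_Y$. Then $\|A\|\le2Mq/(q\wedge K)$. If $K\ge\sqrt q$, then $|A|_4^4\le2M^4q$.*

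*Proof.* The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Using $\lceil q/K\rceil$ blocks gives the first claim.

For $|J|\le K$ we have $\|A_{jJ}\|^2\le A_{jj}\|A_{JJ}\|\le M^2$. So the $K$ largest entries of a row contribute at most $M^4$ to its sum of fourth powers. Each other entry contributes at most $M^4/K^2$. ∎

**Lemma B.2.** *If $m\ge C(s_v+\ell)$ and $K\ge s_v$, then with high probability*
$$\|\widetilde\Omega\|\le C,\qquad\|\widetilde\Omega\|_F\le C\sqrt{q/\gamma},\qquad\beta^\top\Omega\beta\ge c\|\beta_T\|^2/\gamma\quad\text{for all }\beta.$$
*The matrix $\Omega=\Sigma_Y^{-1}$ satisfies these bounds with $\gamma=1$.*

*Proof.* If $m\le K$, Lemma B.1 gives $\Sigma_Y\preceq2M\gamma I$.

If $m>K$, then $\gamma\ge q/m$. For a large constant $L$, the vector $(\Sigma_Y+L\gamma I)^{-1/2}y$ has covariance of norm at most one and trace at most $Mm/L$. By (F2), $\Sigma_Y-\widehat\Sigma_Y\preceq(\Sigma_Y+L\gamma I)/2$.

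In both cases $\Sigma_Y\preceq C\Omega^{-1}$, which is the first bound. The second follows from $\operatorname{tr}\widetilde\Omega\le Mq/\gamma$. For the third, Cauchy–Schwarz gives $\beta^\top\Omega\beta\ge\|\beta_T\|^4/(\beta_T^\top\Omega^{-1}\beta_T)$, and $\|(\widehat\Sigma_Y)_{TT}\|\le2M$ by (F2). For $\Omega=\Sigma_Y^{-1}$, we have $\widetilde\Omega=I$ and the same Cauchy–Schwarz step applies. ∎

**Lemma B.3.** *Let $t\in\{2,4\}$. Let $\widehat\beta^{(1)},\dots,\widehat\beta^{(t-1)}$ be independent, with mean $\beta$ and second-moment matrix $W=(1+1/m)\beta\beta^\top+A'/m$. Let $A\succeq0$ and $|A|_t\vee|A'|_t\le\nu$. Suppose that $m\ge C$ and $m\|\beta\|_t^2\ge C\nu$. Then $\theta=\widehat\beta^{(1)}\circ\dots\circ\widehat\beta^{(t-1)}$ satisfies, with probability at least $3/4$,*
$$\langle\beta,\theta\rangle>0\qquad\text{and}\qquad\langle\beta,\theta\rangle^2\ge c\,\nu^{-1}\|\beta\|_t^2\ \theta^\top A\theta.$$

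*Proof.* We have $|W|_t\le1.01\|\beta\|_t^2$, $\mathbb E\langle\beta,\theta\rangle=\|\beta\|_t^t$ and $\mathbb E\theta_j\theta_k=W_{jk}^{t-1}$. Hölder's inequality gives
$$\mathbb E\langle\beta,\theta\rangle^2\le\|\beta\|_t^2|W|_t^{t-1}\le1.01^3\|\beta\|_t^{2t},\qquad\mathbb E\,\theta^\top A\theta\le\nu|W|_t^{t-1}\le2\nu\|\beta\|_t^{2t-2}.$$
By Chebyshev's inequality, $\langle\beta,\theta\rangle\ge\|\beta\|_t^t/2$ outside probability $1/8$. By Markov's inequality, $\theta^\top A\theta\le16\nu\|\beta\|_t^{2t-2}$ outside probability $1/8$. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

Put $\bar\kappa=\min\{s_v,(s_v^2q)^{1/4},\sqrt{q\gamma}\}$. Since $\bar\kappa\lesssim\sqrt{r\ell}\,\kappa_v$, condition (4) gives
$$m\lambda^2\ge L(r\ell)^2(\kappa_u\bar\kappa+s_u+s_v),\tag{6}$$
where $L$ can be made as large as we wish by increasing $C_0$.

For Theorem 3.2, take $\gamma=1$, so that $\bar\kappa=s_v\wedge\sqrt q$ and (6) holds again. We use $\Omega$ only through Lemma B.2, so one argument proves both theorems.

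### C.1 Measuring progress

Fix a round and condition on the past. Let $x',y'$ be the residuals of $x,y$ after regression on $P^\top x$, with covariances $\Sigma'_X\preceq\Sigma_X$ and $\Sigma_Y'\preceq\Sigma_Y$. By (1), $y'=\Sigma_YV\Lambda U^\top x'+\varepsilon$ with $\varepsilon$ independent of $x$. Hence $H=\Sigma_X'U\Lambda V^\top\Sigma_Y$. Isserlis' formula gives
$$\mathbb E\,\widehat H_{\cdot j}\widehat H_{\cdot k}^\top=H_{\cdot j}H_{\cdot k}^\top+\frac1m\big(H_{\cdot k}H_{\cdot j}^\top+(\Sigma_Y')_{jk}\Sigma_X'\big).\tag{7}$$

Let $\Gamma=U^\top\Sigma_X'U$. It starts at $I_r$ and decreases in the semidefinite order. Our goal is $\|\Gamma\|\le1/2$. Until then,
$$\|H_{ST}\|\ge\lambda/(2M).\tag{8}$$
To see this, let $\xi$ be a top unit eigenvector of $\Gamma$. The vectors $u=U\xi$ and $v=V\Lambda\xi/\|\Lambda\xi\|$ have norms at most $\sqrt M$, and $u^\top Hv=\|\Gamma\|\|\Lambda\xi\|\ge\lambda/2$.

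For $\xi\in\mathbb R^r$, write $z_\xi=\Sigma_X'U\xi$ and $\sigma_\xi^2=\xi^\top\Gamma\xi$. Let $\bar S=S\cup\operatorname{supp}(P)$. In Case A, $|\bar S|\le\bar s:=(N+1)s_u\le K$. In Case B, $|\bar S|\le p\le K$.

We can write $\xi^\top U^\top x'=b^\top x$ with $b$ supported on $\bar S$. Then $z_\xi=\Sigma_Xb$, $\sigma_\xi^2=b^\top z_\xi$ and $\|b\|\le\sqrt M\sigma_\xi$. Therefore
$$\sigma_\xi\le\sqrt M\,\|(z_\xi)_{\bar S}\|.\tag{9}$$

Every probe $a$ is a unit vector with at most $K$ nonzero entries, so $a^\top\Sigma_Xa\le M$. Call $a$ *good* if some $\xi\ne0$ satisfies
$$\sigma_\xi\ge\|\xi\|/m\qquad\text{and}\qquad a^\top z_\xi\ge\sigma_\xi/(4\sqrt M).$$

Appending $a$ replaces $\Gamma$ by $\Gamma-hh^\top$, where $h=U^\top\Sigma_X'a/\sqrt{a^\top\Sigma_X'a}$. If $a$ is good, Cauchy–Schwarz gives
$$h^\top(\Gamma+m^{-2}I)^{-1}h\ge\frac{(\xi^\top h)^2}{2\sigma_\xi^2}\ge\frac1{32M^2}.$$
So $\det(\Gamma+m^{-2}I)$ is multiplied by at most $1-1/(32M^2)$. This determinant never increases and stays in $[m^{-2r},2^r]$. Hence at most $Cr\ell$ rounds can produce a good probe.

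Sections C.2 and C.3 show that, under (8), a round produces a good probe with conditional probability at least $1/2$. For large $C_1$, a binomial tail bound then gives $\|\Gamma\|\le1/2$ after $N$ rounds, with high probability.

### C.2 A round in Case A

**Step 1. A useful row.** Let $\beta_i$ be row $i$ of $H$. Let $\alpha_i$ be the $L^2$ norm of the projection of $x_i'$ on the span of the variables $U^\top x'$. Then $|(z_\xi)_i|\le\alpha_i\sigma_\xi$.

That span has dimension at most $r$, and $\operatorname{Cov}(x_S')\preceq MI$, so $\sum_{i\in S}\alpha_i^2\le Mr$. By (8), $\sum_{i\in S}\|(\beta_i)_T\|^2\ge\lambda^2/(4M^2)$. Hence some row $\beta=\beta_i$ satisfies
$$\|\beta_T\|^2\ge c\lambda^2\big(1/s_u+\alpha_i^2/r\big).\tag{10}$$

**Step 2. A useful candidate.** We claim that, with probability at least $0.7$, some nonzero candidate satisfies
$$\langle\beta,\theta\rangle^2\ge c\,\bar\kappa^{-1}\|\beta_T\|^2\ \theta^\top\Sigma_Y\theta.\tag{11}$$
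There are three possibilities.

- If $\bar\kappa=s_v$, take the coordinate vector of the largest entry of $\beta_T$.
- If $\bar\kappa=\sqrt{q\gamma}$, apply Lemma B.3 with $t=2$ to $\Omega^{1/2}\widehat\beta_i^{(1)}$ and $A=\Omega^{1/2}\Sigma_Y\Omega^{1/2}$. Lemma B.2 gives $\nu\lesssim\sqrt{q/\gamma}$ and $\|\Omega^{1/2}\beta\|^2\gtrsim\|\beta_T\|^2/\gamma$.
- Otherwise $\bar\kappa=(s_v^2q)^{1/4}<s_v$, so $K\ge s_v>\sqrt q$. Apply Lemma B.3 with $t=4$ and $A=\Sigma_Y$. Lemma B.1 gives $\nu\lesssim q^{1/4}$, and $\|\beta\|_4^2\ge\|\beta_T\|^2/\sqrt{s_v}$.

In the last two cases, the second-moment hypothesis of Lemma B.3 follows from (7). Its size hypothesis follows from (6) and (10). This proves the claim.

With high probability, all rescaled candidates have $\theta^\top\Sigma_Y\theta\in[1/2,2]$. For each of them, $H\theta=z_\xi$ with $\xi=\Lambda V^\top\Sigma_Y\theta$ and $\|\xi\|^2\le2$. For the candidate in (11), we have $0<|\langle\beta,\theta\rangle|\le\alpha_i\sigma_\xi$. Together with (10), this gives
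$$\sigma_\xi^2\ge c\lambda^2/(r\bar\kappa).\tag{12}$$

**Step 3. The selected probe is good.** By (F1), with high probability every candidate has $\|(\widehat z-z_\xi)_J\|\le\delta:=C\sqrt{\bar s\ell/m}$ for all $|J|\le\bar s$. The choice of $I$ gives $\|\widehat z_I\|\ge\|\widehat z_{\bar S}\|$. So (9) yields
$$\|\widehat z_I\|\ge\sigma_\xi/\sqrt M-\delta.\tag{13}$$

By (6) and (12), the right side is at least $2\delta$ for one candidate. The selected candidate therefore has $\|\widehat z_I\|\ge2\delta$. Its probe $a$ satisfies
$$a^\top z_\xi\ge\|\widehat z_I\|-\delta\ge\|\widehat z_I\|/2\ge\sigma_\xi/(3\sqrt M),$$
where the last step applies (13) to the selected candidate. Also $\sigma_\xi\ge a^\top z_\xi/\sqrt M\ge\delta/\sqrt M\ge\|\xi\|/m$. Thus $a$ is good.

### C.3 A round in Case B

Here $\bar\kappa\ge\sqrt q$, so $m\ge Lp\ell^2$. Also $q\wedge K\ge\sqrt{pq}\ge p$.

Let $E$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at least $m^{-2}$. Let $\Pi$ be the Euclidean projector onto $\{z_\xi:\xi\in E\}$. By (9), any unit vector $a$ with $\|\Pi a\|\ge1/4$ is good: choose $\xi\in E$ with $z_\xi=\Pi a$. Define
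$$\eta(R)=\big(\sqrt p\,\|\widetilde R\|_F+p\|\widetilde R\|\big)/m.$$

**Step 1. A large eigenvalue gives a good probe.** We first show that, for fixed $R$, with probability at least $0.9$,
$$\|(I-\Pi)G(I-\Pi)\|\le C_4\eta(R).\tag{14}$$

Split $y'=y_1+y_2$, where $y_2=\Sigma_YV\Lambda\Pi_{E^\perp}U^\top x'$ and $\Pi_{E^\perp}$ projects $\mathbb R^r$ onto $E^\perp$. Then $\operatorname{Cov}(y_1)\preceq\Sigma_Y$ and $\operatorname{Cov}(y_2)\preceq m^{-2}\Sigma_Y$. Moreover, $y_1$ is uncorrelated with $(I-\Pi)x'$, hence independent of it.

For $k=5,6$, let $X_\perp^{(k)}$ and $Y^{(k)}=Y_1^{(k)}+Y_2^{(k)}$ hold the samples of $(I-\Pi)x'$ and $y'$. The matrix in (14) is the symmetric part of
$$m^{-2}X_\perp^{(5)\top}\big(Y^{(5)}RY^{(6)\top}\big)X_\perp^{(6)}.$$

Put $A=Y_1^{(5)}RY_1^{(6)\top}$. We have $\mathbb E\|A\|_F\le m\|\widetilde R\|_F$, and (F3) gives $\mathbb E\|A\|\le m\|\widetilde R\|+2\sqrt m\|\widetilde R\|_F$. A second use of (F3), with $p\le m$, bounds the expected norm of the contribution of $A$ by $C\eta(R)$.

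The remainder $Y^{(5)}RY^{(6)\top}-A$ has expected Frobenius norm at most $2\|\widetilde R\|_F$. With high probability, $\|X_\perp^{(5)}\|\|X_\perp^{(6)}\|\le Cm$. Markov's inequality now gives (14).

Let $a$ be the eigenvector chosen in B2. Splitting it along $\Pi$ gives $\|G\|=|a^\top Ga|\le C_4\eta(R)+2\|G\|\|\Pi a\|$. So $a$ is good as soon as $\|G\|\ge2C_4\eta(R)>0$.

**Step 2. Positive semidefinite weights.** Let $R\succeq0$ and $\mu=\|HRH^\top\|$, and let $b$ be a top unit eigenvector of $HRH^\top$. Then $b^\top Gb$ has mean $\mu$. By (7), its second moment is at most $((1+1/m)\mu+M\|\widetilde R\|_F/m)^2$.

If $\mu\ge C_5\eta(R)$ for a large $C_5$, Chebyshev's inequality gives $\|G\|\ge\mu/2$ with probability at least $0.9$. Step 1 then applies.

Suppose that $\bar\kappa=\sqrt{q\gamma}$, and take $R=\Omega$. Lemma B.2 and (8) give $\mu\gtrsim\lambda^2/\gamma$. Since $p\le q/\gamma$, we also have $\eta(R)\lesssim\sqrt{pq/\gamma}/m$. By (6), this settles the case. From now on, $\bar\kappa=(s_v^2q)^{1/4}$.

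**Step 3. Heavy columns.** Put $e_j=\|H_{\cdot j}\|^2$. We have
$$\omega_j^0-e_j=\langle H_{\cdot j},(\widehat H^{(1)}-H)_{\cdot j}\rangle+\langle\widehat H^{(1)}_{\cdot j},(\widehat H^{(2)}-H)_{\cdot j}\rangle.$$
By (F1), $\|\widehat H^{(1)}_{\cdot j}\|\le\sqrt{e_j}+C\sqrt{p\ell/m}$, and the display is at most $C(\sqrt{e_j\ell/m}+\ell\sqrt p/m)$ in absolute value. So for large $C_2$, with high probability,
$$|\omega_j^0-e_j|\vee|\omega_j-e_j|\le(e_j+\tau)/4\qquad\text{for all }j.$$

It follows that $e_j\le2\tau$ and $|\omega_j|\le3\tau$ on $J_0$. Outside $J_0$, we have $\frac35\omega_j^0\le e_j\le\frac53\omega_j^0$.

By (8), $\sum_{j\in T}e_j\ge\lambda^2/(4M^2)$. Suppose that half of this sum lies outside $J_0$. Then $\sum_{j\in J_1}e_j\gtrsim\lambda^2$. For $R=\operatorname{diag}(\mathbf 1_{J_1})$ we get $\mu\gtrsim\lambda^2/r$, since $H$ has rank at most $r$. Also $\eta(R)\lesssim(p+s_v)/m$. By (6), Step 2 applies.

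**Step 4. Light columns.** In the remaining case, $t:=\sum_{j\in J_0}e_j^2\gtrsim\lambda^4/s_v$. Put $t_0=p\sqrt q/m^2$. Then (6) gives
$$t\ge cL^2(r\ell)^4t_0.\tag{15}$$

Condition on $J_0$ and take $R=\operatorname{diag}(\omega_{J_0})$. For $j,k\in J_0$, define
$$W_{jk}=(1+1/m)\sqrt{e_je_k}+M\sqrt p\,|(\Sigma_Y')_{jk}|/m.$$
By (7), $0\le\mathbb E\omega_j\omega_k=\|\mathbb E\widehat H_{\cdot j}\widehat H_{\cdot k}^\top\|_F^2\le W_{jk}^2$. By Lemma B.1 and (15),
$$|W|_4\le(1+1/m)\sqrt t+C\sqrt{t_0}\le1.001\sqrt t.$$

We now bound $\eta(R)$. First,
$$\mathbb E\|\widetilde R\|_F^2=\sum_{j,k\in J_0}(\Sigma_Y)_{jk}^2\,\mathbb E\omega_j\omega_k\le|\Sigma_Y|_4^2|W|_4^2\lesssim t\sqrt q.$$
Second, $\|\widetilde R\|\le3\tau\|\Sigma_Y\|\lesssim\tau\sqrt{q/p}$, by Lemma B.1 and $q\wedge K\ge\sqrt{pq}$. So with probability at least $0.9$,
$$\eta(R)\lesssim\sqrt{t_0t}+\ell t_0.\tag{16}$$

Let $\Pi_0$ project onto the column space of $H$, and put $\omega_j'=\langle\Pi_0\widehat H^{(5)}_{\cdot j},\Pi_0\widehat H^{(6)}_{\cdot j}\rangle$. The vector $\omega'$ is independent of $\omega$. It satisfies $\mathbb E\omega'_j=e_j$ and $0\le\mathbb E\omega_j'\omega_k'\le W_{jk}^2$.

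Thus $\operatorname{tr}(\Pi_0G)=\sum_{j\in J_0}\omega_j\omega_j'$ has mean $t$ and second moment at most $|W|_4^4\le1.005\,t^2$. With probability at least $0.9$, we obtain $\|G\|\ge\operatorname{tr}(\Pi_0G)/r\ge t/(2r)$. By (15) and (16), this exceeds $2C_4\eta(R)$.

In every case, the round produces a good probe with probability at least $1/2$.

### C.4 Refinement

**Lemma C.1.** *Let $Q\in\mathbb R^{q\times k}$ be fixed, with $r\le k\le3N$, $Q^\top\Sigma_YQ\preceq2I$ and $\sigma_r(V^\top\Sigma_YQ)\ge1/2$. Outside probability $(p+q)^{-5}$, $\operatorname{Refine}_X(Q)$ satisfies the bound of Theorem 3.1 with $k$ in place of $r$ on the right side.*

*Proof.* We have $YQ=X\Theta+Z$ with $\Theta=U\Lambda V^\top\Sigma_YQ$. The noise $Z$ is independent of $X$, and its rows are Gaussian with covariance at most $2I$. Gaussian tail bounds give $\max_i\|X_{\cdot i}^\top Z\|/n'\le\rho/2$.

For $\Delta=\widehat\Theta-\Theta$, comparing the objective at $\widehat\Theta$ and at $\Theta$ then gives
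$$\|\Delta\|_{21}\le4\sqrt{s_u}\|\Delta\|_F,\qquad\|X\Delta\|_F^2/n'\le3\rho\sqrt{s_u}\|\Delta\|_F.$$

Sort the rows of $\Delta$ by decreasing norm and cut them into blocks of size $L's_u\le K$, for a large constant $L'$. The Frobenius norms of all blocks after the first sum to at most $\|\Delta\|_{21}/\sqrt{L's_u}\le4\|\Delta\|_F/\sqrt{L'}$. By (F2) and a union bound, all principal submatrices of $X^\top X/n'$ of this size have eigenvalues in $[1/(2M),2M]$. The triangle inequality therefore gives
$$\|X\Delta\|_F/\sqrt{n'}\asymp\|\Sigma_X^{1/2}\Delta\|_F\asymp\|\Delta\|_F\lesssim\rho\sqrt{s_u}.$$

By the sample size condition, this is much smaller than $\sigma_r(\Theta)\ge\lambda/(2\sqrt M)$. Hence $\Theta_r=\Theta W_0$ has $\sigma_r(\Theta_r)\ge\sigma_r(\Theta)-2\|\Delta\|\gtrsim\lambda$, and it has the same column space as $U$.

Let $O,\widehat O$ be the orthonormal polar factors of $F=\Sigma_X^{1/2}\Theta_r$ and $\widehat F=\Sigma_X^{1/2}\widehat\Theta_r$. Then $O=\Sigma_X^{1/2}UW$ for some $W\in\mathcal O_r$, and
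$$\tfrac12\sigma_r(F)\|O-\widehat O\|_F^2\le\langle F,O-\widehat O\rangle\le\langle F-\widehat F,O-\widehat O\rangle.$$
So $\|O-\widehat O\|_F\lesssim\rho\sqrt{s_u}/\lambda$.

Normalizing by $\widehat\Sigma_X$ instead of $\Sigma_X$ adds, up to a rotation, an error $C\sqrt{r(r+\log(p+q))/n}$ by (F2). Since $r\le s_u$, the bound on the prediction loss follows.

Finally, write $\widehat U=\widehat\Theta_rA$ with $\|A\|\lesssim1/\lambda$. For the rotation $W$ just obtained, $\widehat U-UW=\Delta W_0A+(\Theta_rA-UW)$. The first term is $O(\rho\sqrt{s_u}/\lambda)$ in both norms. The second is supported on $S$, where the two norms are equivalent. This gives the Frobenius bound. ∎

After probing, $\|\Gamma\|\le1/2$. After whitening, (F2) gives $\frac12I\preceq Q^\top\Sigma_XQ\preceq2I$. Hence
$$U^\top\Sigma_XQQ^\top\Sigma_XU\succeq\tfrac12(I-\Gamma)\succeq\tfrac14I.$$

Lemma C.1, with the views exchanged, shows that $\widehat V_0$ has prediction loss at most $1/100$. So $\widehat V_0$ satisfies the hypotheses of the lemma with $k=r$, which gives the bound for $\widehat U$. One more application gives the bound for $\widehat V$. ∎

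## Appendix D. Proof of Theorem 3.3

By (3), we may assume that $\kappa_u=s_u\wedge\sqrt p$. We may also assume that $s_u$ divides $p$ and $s_v$ divides $q$. Otherwise, use the largest multiples not exceeding $p$ and $q$, and fill the remaining coordinates with independent standard normals. This changes $\kappa_u\kappa_v$ by a bounded factor. All constants in this appendix are absolute.

Split $\{1,\dots,p\}$ into $s_u$ equal blocks. Let $u$ have one entry $\pm s_u^{-1/2}$ in each block, with uniform position and sign. Draw $v$ in the same way. Primes now denote independent copies. For $t\ge1$, Bernstein's inequality gives
$$\|\langle u,u'\rangle\|_{L^t}\le\frac{Ct}{\kappa_u},\qquad\|\langle v,v'\rangle\|_{L^t}\le\frac{Ct}{s_v\wedge\sqrt q}.\tag{17}$$

**Step 1. A Gaussian calculation.** For a unit vector $w$ and $0\le\beta<1$, let $(x,f)$ be centered Gaussian with
$$\operatorname{Cov}(x)=I,\qquad\operatorname{Cov}(f)=I-\beta ww^\top,\qquad\operatorname{Cov}(x,f)=\mu uw^\top.\tag{18}$$
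Write its covariance as $I+\Delta$. Let $L_j$ be the Hermite component of degree $2j$ of the likelihood ratio of $n$ samples against the standard Gaussian. The odd components vanish.

The Ornstein–Uhlenbeck semigroup rescales $\Delta$. A Gaussian integral therefore gives, for small $t$,
$$\sum_jt^{2j}\langle L_j,L_j'\rangle=\det(I-t^2\Delta\Delta')^{-n/2}.$$

Put $a=\langle u,u'\rangle$ and $b=\langle w,w'\rangle$. The nonzero eigenvalues of $\Delta\Delta'$ are squares of roots of $z^2+\beta bz-\mu^2ab$. These two roots have modulus at most $\beta|b|+\mu\sqrt{|ab|}$. Since $\binom{n+j-1}j\le n^j$,
$$|\langle L_j,L_j'\rangle|\le\big(2n\beta^2b^2+2n\mu^2|ab|\big)^j.\tag{19}$$

In each case below, we construct a function $\mathcal L$ such that $\mathbb E_1g=\mathbb E_0[g\mathcal L]$ for all $g$ of degree at most $D$. By Cauchy–Schwarz, it then suffices to show that $\mathbb E_0\mathcal L^2\le1+C/\ell$.

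**Step 2. When identity covariances suffice.** Suppose that $\kappa_v\le2D\ell(s_v\wedge\sqrt q)$. Take $y=f$, $w=v$, $\beta=0$ and $\mu=\lambda$ in (18), with the standard Gaussian as null. Let $\mathcal L=\mathbb E_{u,v}\sum_{2j\le D}L_j$. By (17), (19) and (5),
$$\mathbb E_0\mathcal L^2\le\sum_{j\ge0}\Big(\frac{Cn\lambda^2D^2}{\kappa_u(s_v\wedge\sqrt q)}\Big)^j\le\sum_{j\ge0}(C/\ell)^j.$$
This settles the case.

**Step 3. The collinear construction.** Now suppose that $\kappa_v>2D\ell(s_v\wedge\sqrt q)$. By (2), this forces $s_v>\sqrt q$, $K\vee n<q$ and $D\le q$. Put
$$d=\lceil(D\ell q/\kappa_v)^2\rceil,\qquad\kappa_4=(s_v^2q)^{1/4}.$$
Then
$$(D\ell)^2\max\{K,\ n,\ q^2/\kappa_4^2\}\le d\le q.\tag{20}$$

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^q$. Under both hypotheses, draw one matrix $O\in\mathcal O_q$ and generate each observation as
$$y=\frac1{\sqrt2}\Big(\sqrt{q/d}\ Of+\varepsilon\Big),\qquad f\in\mathbb R^d,\quad\varepsilon\sim N(0,I_q),$$
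with $\varepsilon$ independent of everything else.

- Under $\mathbb P_0$, $O$ is Haar distributed and $(x,f)$ is standard Gaussian.
- Under $\mathbb P_1$, draw $u,v$ as above and $w$ uniformly from $\{\pm d^{-1/2}\}^d$. Draw $O$ from Haar measure conditioned on $Ow=v$. Let $(x,f)$ follow (18) with $\beta=1-d/q$ and $\mu=\lambda\sqrt{2d/q}$.

The latter covariance is valid because $\mu^2<1-\beta$. Let $\Pi$ project onto $O(\mathbb R^d\cap w^\perp)$, a uniformly random $(d-1)$-dimensional subspace of $v^\perp$. Under $\mathbb P_1$,
$$\Sigma_X=I,\qquad\Sigma_Y=\tfrac12\big(I+vv^\top+(q/d)\Pi\big),\qquad\Sigma_{XY}=\lambda uv^\top.$$
Since $\Sigma_Yv=v$, this is model (1) with canonical pair $(u,v)$ and correlation $\lambda$. Clearly $\Sigma_Y\succeq I/2$.

For a fixed unit vector $\theta$, concentration on the sphere gives $\|\Pi\theta\|^2\le Cd/q$ outside probability $e^{-d}$. Take $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $K\vee n$. Together they have at most $(5q)^{K\vee n}$ points. By (20) and a union bound, $\Sigma\in\mathcal F_{K\vee n}$ with $M=M_0$, outside probability $e^{-\ell}$.

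**Step 4. Revealing the factors.** Let $F$ hold the $n$ samples of $f$. For fixed noise $\varepsilon$, the polynomial $g$ has degree at most $D$ in $(X,F)$ and degree at most $D$ in $O$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$ in $\mathbb R^q$. Its reproducing kernel for the uniform probability measure is $Z_k(\langle\cdot,\cdot\rangle)$, where $Z_k=(\dim\mathcal H_k)P_k$ and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$; see [5].

The map sending a function $h$ on $\mathcal O_q$ to the function $v\mapsto\mathbb E[h(O)\mid Ow=v]$ commutes with the left action of $\mathcal O_q$. Polynomials of degree at most $D$ in $O$ contain only representations that occur in $(\mathbb R^q)^{\otimes j}$ for $j\le D$. These exclude $\mathcal H_k$ for $k>D$. So for such polynomials,
$$\mathbb E[h(O)\mid Ow=v]=\mathbb E_{\rm Haar}\Big[h(O)\sum_{k\le D}Z_k(\langle v,Ow\rangle)\Big].$$

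Given $(u,v,w)$, the matrix $O$ is independent of $(X,F)$. On the enlarged probability space, we may therefore take
$$\mathcal L=\mathbb E_{u,v,w}\Big[\sum_{2j\le D}L_j(X,F)\sum_{k\le D}Z_k(\langle v,Ow\rangle)\Big].$$

Schur orthogonality gives
$$\mathbb E_{\rm Haar}\big[Z_k(\langle v,Ow\rangle)Z_{k'}(\langle v',Ow'\rangle)\big]=\mathbf 1_{k=k'}\,Z_k(\langle v,v'\rangle)P_k(b).$$
With $\zeta_k=\mathbb EZ_k(\langle v,v'\rangle)\ge0$, we obtain
$$\mathbb E_0\mathcal L^2=\sum_{k\le D}\ \sum_{2j\le D}\zeta_k\,\mathbb E\big[P_k(b)\langle L_j,L_j'\rangle\big].\tag{21}$$

**Step 5. Showing that $\zeta_k\le(Cq/\kappa_4)^k$.** We have $\zeta_0=1$. In general, $\zeta_k$ is the maximum of $(\mathbb Eh(v))^2$ over $h\in\mathcal H_k$ of unit norm on the sphere.

Extend such an $h$ to a homogeneous harmonic polynomial. It is an Ornstein–Uhlenbeck eigenfunction, so it is a combination of the orthonormal Hermite polynomials $h_\alpha$ with $|\alpha|=k$. Its squared Gaussian norm is at most $(q+2k)^k\le(3q)^k$. Since $h(v)=q^{-k/2}h(\sqrt q\,v)$, Cauchy–Schwarz gives
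$$\zeta_k\le3^k\chi_k,\qquad\chi_k=\sum_{|\alpha|=k}\big(\mathbb Eh_\alpha(\sqrt q\,v)\big)^2.$$

Let $B=q/s_v$ be the block size. The blocks of $v$ are independent, so $\sum_k\chi_kt^k=\phi(t)^{s_v}$, where Mehler's formula gives
$$\phi(t)=(1-t^2)^{-B/2}\exp\Big(-\frac{Bt^2}{1-t^2}\Big)\Big[1+\frac1B\Big(\cosh\frac{Bt}{1-t^2}-1\Big)\Big].$$

The function $\phi$ is even, and its $t^2$ coefficient is $B/2-B+B/2=0$. On the complex disc $|t|\le1/(2B)$, we have $|\phi-1|\le C/B$. The Schwarz lemma then gives $|\phi(t)-1|\le(C/B)(2B|t|)^4$ on that disc.

Take $t_1=\frac12B^{-3/4}s_v^{-1/4}=\kappa_4/(2q)$. This point lies in the disc because $B\le s_v$. We get $\phi(t_1)\le1+C/s_v$, so $\chi_k\le e^Ct_1^{-k}$. The claim follows.

**Step 6. Summing the series.** Laplace's formula states that $P_k(b)=\mathbb E(b+\mathrm i\sqrt{1-b^2}\,z)^k$, where $z$ is one coordinate of a uniform unit vector in $\mathbb R^{q-1}$. Hence $|P_k(b)|\le(|b|+\sqrt{2D/q})^k$ for $k\le D$. Khintchine's inequality gives $\|b\|_{L^t}\le\sqrt{t/d}$.

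Combine these bounds with (17), (19), Step 5 and Hölder's inequality. The $(k,j)$ term of (21) is at most
$$\Big(\frac{Cq\sqrt D}{\kappa_4\sqrt d}\Big)^k\Big(\frac{CnD}d+\frac{Cn\lambda^2D^{3/2}\sqrt d}{q\kappa_u}\Big)^j.$$

By (20), the first base and the term $CnD/d$ are at most $C/\ell$. Since $\sqrt d\le2D\ell q/\kappa_v$, condition (5) bounds the remaining term by $C/\ell$. Therefore
$$\mathbb E_0\mathcal L^2\le\sum_{k,j\ge0}(C/\ell)^{k+j}\le1+C'/\ell$$
for $\ell\ge\ell_0$. ∎
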